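# Nearest-Neighbor Search in Dissimilarity Spaces Under an Entropy Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Faragó, Linder, and Lugosi showed that in a dissimilarity space with a basis of $k$ points at level $(\alpha,\beta)$, a nearest neighbor can be found with asymptotically at most $k+(\alpha/\beta)^{2d}$ dissimilarity calculations on average. They assumed that the sample and the query are i.i.d. on a bounded set and that the probabilities of small balls obey a power law with exponent $d$, uniformly in the center. We replace this regularity assumption by a weaker one: the distribution has finite relative entropy $h$ with respect to some doubling measure. The average cost is then $O(1+h)$ for every sample size, with constants depending only on the basis and the doubling parameters. If the power law also holds pointwise, the asymptotic bound improves to $k+(\alpha/\beta)^d$. Black-box lower bounds show that the exponent $d$ is optimal. For $\alpha/\beta\ge2$, they also show that the linear dependence on $h$ is optimal and that no weaker integrability condition on the density suffices, even in a metric space.**

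***Index Terms*—Average complexity, dissimilarity spaces, doubling measures, lower bounds, nearest-neighbor search, relative entropy.**

## I. Introduction

When comparing two objects is expensive, the cost of a nearest-neighbor search is essentially the number of comparisons it makes. Vidal [2] observed experimentally that precomputed distances can keep this number bounded on average as the number $n$ of stored points grows. Faragó, Linder, and Lugosi [1] proved such a statement for i.i.d. points in a space having a basis of $k$ points at level $(\alpha,\beta)$. For the number $F_n$ of dissimilarity calculations, their main theorem gives

$$\limsup_{n\to\infty}E(F_n)\le k+\lambda^{2d},\qquad \lambda=\alpha/\beta. \tag{1}$$

It requires that the probability of a ball of radius $r$, divided by $r^d$, converge uniformly in the center as $r\to0$. This is restrictive. It fails for unbounded densities, and boundary effects make it fail even for the uniform distribution on a cube. Also, (1) gives no bound for any fixed $n$.

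Later work has mostly dealt with metric spaces without a basis, where the bounds grow with $n$. Karger and Ruhl [3] obtained logarithmic query time when doubling the radius of a ball multiplies the number of points in it by a bounded factor. Dasgupta and Sinha [4] analyzed partition trees for Euclidean data drawn from a doubling measure. Clarkson [5] assumed only a packing property and exchangeability of the query and the sample. His bounds involve the logarithm of the *spread*, the ratio of the largest interpoint distance to the smallest. For *approximate* search in doubling spaces, $O(\log n)$ calculations suffice regardless of the spread (see, e.g., [6], [7]), and the index can be built from a cheap proxy metric [8]. Exact search may take linearly many calculations in the worst case [6].

In this paper, we show that the average cost of exact search is controlled by an entropy. The distribution need not be doubling, and its density need not be bounded or continuous. It is enough that its relative entropy $h$ with respect to *some* doubling measure be finite, and the algorithm does not have to know that measure. The expected cost is then $O(1+h)$ for all $n$. If the convergence assumed in [1] also holds pointwise, a standard stopping rule reduces $\lambda^{2d}$ in (1) to $\lambda^d$.

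Section II describes the algorithm. Section III proves these bounds and a version for arbitrary point sets with an exchangeable query, in which an empirical entropy takes the place of the logarithm of the spread. It also gives the corresponding lower bounds for black-box algorithms. Section IV discusses the scope of the results.

## II. The Algorithm

We use the setting of [1]. A *dissimilarity space* is a set $D$ with a symmetric function $\rho:D\times D\to[0,\infty)$ that vanishes exactly on the diagonal. The triangle inequality is not required. A set $H\subset D$ is *bounded* if $\rho$ is bounded on $H\times H$.

*Definition 1:* Let $\alpha\ge\beta>0$. Points $z_1,\dots,z_k\in D$ are a *basis at level $(\alpha,\beta)$* for $H$ if

$$\beta\rho(x,y)\le\max_{1\le j\le k}|\rho(x,z_j)-\rho(y,z_j)|\le\alpha\rho(x,y),\qquad x,y\in H.$$

For instance, every bounded subset of a finite-dimensional normed space has a basis [1, Theorem 1].

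Fix a bounded set $H$ and a basis for it, and put $\lambda=\alpha/\beta$. The map $x\mapsto(\rho(x,z_1),\dots,\rho(x,z_k))$ is one-to-one on $H$, and we use it to identify $H$ with a bounded subset of $\mathbb R^k$. With $|\cdot|$ denoting the maximum norm,

$$\beta\rho(x,y)\le|x-y|\le\alpha\rho(x,y),\qquad x,y\in H. \tag{2}$$

We write $Q(x,r)=\{y\in\mathbb R^k:|x-y|\le r\}$ and $B(x,r)=\{y\in H:\rho(x,y)\le r\}$.

For sample points $X_1,\dots,X_n\in H$ and a query $X\in H$, let

$$R_n=\min_{i\le n}\rho(X,X_i),\qquad t_n=\min_{i\le n}|X-X_i|.$$

The algorithm of [1] calculates $\rho(X,X_i)$ for every $i$ with $|X-X_i|\le\lambda t_n$. We instead examine the points in order and stop as soon as the answer is certain. This rule is not new: it is the multi-step search of Seidl and Kriegel [9], and a similar rule is used in [10].

*Algorithm 1:* **Preprocessing.** Store the $kn$ numbers $\rho(X_i,z_j)$.

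**Search.**

STEP 1: Calculate $\rho(X,z_1),\dots,\rho(X,z_k)$. Order the sample by increasing $|X-X_i|$, and set $b\leftarrow\infty$.

STEP 2: Take the next point $X_i$. If none is left, or if $|X-X_i|\ge\alpha b$, go to Step 4.

STEP 3: Calculate $\rho(X,X_i)$. If it is less than $b$, record $X_i$ and set $b\leftarrow\rho(X,X_i)$. Return to Step 2.

STEP 4: Output the point recorded last.

Let $T_n$ be the number of points examined in Step 3. The search makes $F_n=k+T_n$ dissimilarity calculations.

*Theorem 1:* Algorithm 1 outputs a nearest neighbor. If $t_n=0$, then $T_n=1$. Every examined point satisfies

$$|X-X_i|\le\lambda t_n\quad\text{and}\quad\rho(X,X_i)\le\lambda R_n. \tag{3}$$

*Proof:* At termination, each unexamined point has $\rho(X,X_i)\ge|X-X_i|/\alpha\ge b$, so the output is correct. If $t_n=0$, the first calculation gives $b=0$ and the search stops.

Let $X_j$ be the first nearest neighbor in the order. Points up to and including $X_j$ have $|X-X_i|\le|X-X_j|\le\alpha R_n$. After $X_j$ we have $b=R_n$, so later examined points also have $|X-X_i|\le\alpha R_n$. Now (3) follows from (2), which also gives $R_n\le t_n/\beta$. □

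## III. Probabilistic Analysis

Give $H$ the Borel $\sigma$-field inherited from $\mathbb R^k$, and assume that $\rho$ is measurable on $H\times H$. This is automatic when $\rho$ is a metric. Let $X,X_1,\dots,X_n$ be i.i.d. in $H$ with law $\mu$, regarded as a measure on $\mathbb R^k$. Put $p(x,r)=\Pr\{X\in B(x,r)\}$. Logarithms are natural, and $I$ denotes an indicator.

*Definition 2:* Let $K\ge1$ and $s>0$. A probability measure $\nu$ on $\mathbb R^k$ is *$(K,s)$-doubling at $x$* if

$$\nu(Q(x,tr))\le Kt^s\,\nu(Q(x,r))\qquad\text{for all } r>0,\ t\ge1.$$

If $\nu$ is carried by $H$ and satisfies this inequality for the balls $B(x,r)$ with a constant $K_0$, then by (2) it is $(K_0\lambda^s,s)$-doubling at $x$.

*Condition 1:* There is a probability measure $\nu$, which is $(K,s)$-doubling at $\mu$-almost every point, such that $\mu$ has a density $f$ with respect to $\nu$ and

$$h=\int f\log f\,d\nu<\infty.$$

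*Condition 2:* There is a $d>0$ such that for $\mu$-almost every $x$, the limit $q(x)=\lim_{r\to0}p(x,r)/r^d$ exists and lies in $(0,\infty)$.

*Example 1:* Let $H$ be a convex body in a $d$-dimensional normed space, and let $X$ have any density with finite differential entropy. Take $\nu$ uniform on $H$. Convexity gives $\nu(B(x,tr))\le t^d\nu(B(x,r))$, so Condition 1 holds, and $h$ is $\log\operatorname{vol}(H)$ minus the differential entropy. Condition 2 follows from Lebesgue's differentiation theorem.

*Example 2:* The hypothesis of [1, Theorem 3] is Condition 2 with uniform convergence. We take uniformity in the form used in the proof there: $p(x,r)/(q(x)r^d)\to1$ uniformly outside a null set. This implies Condition 1 with $\nu=\mu$ and $h=0$.

To see this, note first that for every $\mu$ and every $r>0$ there is an $\eta(r)>0$ with

$$\mu(Q(x,r))\ge\eta(r)\qquad\text{for $\mu$-almost all }x \tag{4}$$

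(compare [1, Lemma 2]). Indeed, cover $H$ by finitely many cubes of side $r$ and discard those of measure zero. Now choose $r_0$ so that $p(x,r)/(q(x)r^d)\in[1/2,2]$ for $r\le r_0$, and put $\eta=\eta(\beta r_0)$. Then $p(x,r_0)\ge\eta$ almost everywhere. In each of the cases $tr\le r_0$, $r\le r_0<tr$, and $r_0<r$, we get $p(x,tr)\le(4/\eta)t^dp(x,r)$.

The following is our main result.

*Theorem 2:* Suppose that Condition 1 holds, and let $F_n$ be the number of dissimilarity calculations made by Algorithm 1.

a) For every $n\ge1$,

$$E(F_n)\le k+1+2K^2(7\lambda)^s(1+h).$$

b) If Condition 2 holds as well, then

$$\limsup_{n\to\infty}E(F_n)\le k+\lambda^d.$$

*Remark:* By Example 2, part b) halves the exponent in (1) under a weaker hypothesis. The proof of part a) uses only the first inequality in (3) when $t_n>0$. Hence, if $\mu$ has no atoms, part a) also holds for the original algorithm of [1].

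The idea is to exchange the roles of the query and a sample point, as in Stone [11] and Clarkson [5]. We ask how many points, acting as queries, could examine a given location $y$. This is the number of enlarged nearest-neighbor cubes that cover $y$. Suitably shrunk, these cubes are disjoint, and this makes the number exponentially integrable with respect to $\nu$ for *every* configuration. Finite entropy then bounds its mean with respect to $\mu$.

Given $x_1,\dots,x_n\in\mathbb R^k$ with $n\ge2$, a number $c\ge1$, and a set $M\subset\mathbb R^k$, define

$$r_i=\min_{j\ne i}|x_i-x_j|,\qquad L_M(y)=\sum_{i:\ r_i>0,\ x_i\in M}I_{\{y\in Q(x_i,cr_i)\}},$$

and write $L=L_{\mathbb R^k}$. The cubes $S_i=Q(x_i,r_i/3)$ with $r_i>0$ are pairwise disjoint, because $|x_i-x_j|\ge\max(r_i,r_j)$.

*Lemma 1:* If $\nu$ is $(K,s)$-doubling at each $x_i$, and $A=K^2(7c)^s$, then

$$\int e^{L/(2A)}\,d\nu\le2.$$

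Overlap estimates of this type are classical in harmonic analysis. They are related to the John–Nirenberg inequality [12] and to Boman's covering lemma (see [13]). Appendix A gives a direct proof with the stated constant. The next lemma, proved in Appendix B, shows that rare queries contribute little to the cost. It takes the place of uniform convergence.

*Lemma 2:* Assume Condition 1, and form $L_M$ with $c=\lambda$ from $n$ i.i.d. points with law $\mu$. For every $\epsilon>0$ there is a $\delta>0$ such that every Borel set $M$ with $\mu(M)<\delta$ satisfies

$$\limsup_{n\to\infty}E\int L_M\,d\mu\le\epsilon.$$

*Proof of Theorem 2:* We may assume $n\ge2$. Form $L_M$ with $c=\lambda$ from the $n$ points $X,X_1,\dots,X_{n-1}$. By (3), symmetry, and $t_n\le t_{n-1}$,

$$\begin{aligned}E\big(T_nI_{\{t_n>0,\,X\in M\}}\big)&\le n\Pr\{|X-X_n|\le\lambda t_{n-1},\ t_{n-1}>0,\ X\in M\}\\&=E\,L_M(X_n)=E\int L_M\,d\mu.\end{aligned} \tag{5}$$

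The first equality holds because the $n$ points defining $L_M$ are exchangeable. The second holds because $X_n$ is independent of them.

Almost surely, $\nu$ is doubling at all these points. Jensen's inequality and Lemma 1 then give the usual entropy bound

$$\frac1{2A}\int L\,d\mu-h=\int\log\frac{e^{L/(2A)}}{f}\,d\mu\le\log\int e^{L/(2A)}d\nu\le\log2,$$

where $A=K^2(7\lambda)^s$. Since $T_n=1$ when $t_n=0$, (5) with $M=\mathbb R^k$ yields $E(T_n)\le1+2A(h+\log2)$. This proves a).

Now assume Condition 2. Then $\mu$ has no atoms, so $t_n$ and $R_{n-1}$ are almost surely positive. Fix $0<\epsilon<1$, and take $\delta$ from Lemma 2. For $m\ge1$, consider the set of $x\in H$ at which either Condition 2 or the property

$$(1-\epsilon)q(x)r^d\le p(x,r)\le(1+\epsilon)q(x)r^d\qquad\text{for all }0<r<1/m$$

fails. These sets are measurable, since by right continuity it is enough to test rational $r$. They decrease to a null set. Choose $m$ so that the set has probability less than $\delta$, and write it as $M\cap H$ with $M$ Borel.

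Put $r_0=1/(2\lambda m)$. For $x\in H\setminus M$ and $0<r\le r_0$,

$$p(x,\lambda r)\le\frac{1+\epsilon}{1-\epsilon}\lambda^d\sup_{r'<r}p(x,r')=\frac{1+\epsilon}{1-\epsilon}\lambda^d\Pr\{\rho(x,X_n)<r\}.$$

Using the second inequality in (3) and $R_n\le R_{n-1}$, we obtain

$$\begin{aligned}E\big(T_nI_{\{X\notin M\}}\big)&\le nE\big(p(X,\lambda R_{n-1})I_{\{X\notin M\}}\big)\\&\le\frac{1+\epsilon}{1-\epsilon}\lambda^d\,n\Pr\{\rho(X,X_n)<R_{n-1}\}+n\Pr\{R_{n-1}>r_0\}.\end{aligned}$$

The first probability is that of $X_n$ being the unique nearest neighbor, so it is at most $1/n$. By (4), the second is at most $(1-\eta(\beta r_0))^{n-1}$. Queries in $M$ are handled by (5) and Lemma 2. Therefore

$$\limsup_{n\to\infty}E(T_n)\le\frac{1+\epsilon}{1-\epsilon}\lambda^d+\epsilon,$$

and b) follows on letting $\epsilon\to0$. □

Lemma 1 also gives a bound in the exchangeable model of [5], where the points need not come from any distribution.

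*Theorem 3:* Let $x_0,\dots,x_n\in H$ be distinct, $n\ge1$, and let $r_j=\min_{i\ne j}|x_i-x_j|$. Let $\nu$ be $(K,s)$-doubling at each of these points, and put

$$\hat h=\frac1{n+1}\sum_{j=0}^n\log\frac1{(n+1)\,\nu(Q(x_j,r_j/3))}.$$

If the query is one of the points, chosen uniformly, and the others form the sample, then Algorithm 1 satisfies

$$E(F_n)\le k+2K^2(10\lambda)^s(1+\hat h).$$

*Proof:* Let $m_j$ count the indices $i\ne j$ with $|x_i-x_j|\le\lambda r_i$, and let $\bar m$ be the average of the $m_j$. By (3), $E(T_n)\le\bar m$. Each such pair has $r_j\le|x_i-x_j|\le\lambda r_i$, so $S_j\subset Q(x_i,4\lambda r_i/3)$. Thus, with $c=4\lambda/3$, we have $L\ge m_j$ on $S_j$. Since the $S_j$ are disjoint, Lemma 1 gives

$$\sum_j\nu(S_j)e^{m_j/(2A)}\le2.$$

By concavity of the logarithm, $\bar m/(2A)-\hat h\le\log2$. Finally, $A\le K^2(10\lambda)^s$. □

*Remark:* The quantity $\hat h$ is a variant of the Kozachenko–Leonenko entropy estimate [14]. A suitable $\nu$ always exists. If $\Delta=\max_{i,j}|x_i-x_j|$, the uniform distribution on a cube of side $\Delta$ containing the points has $K=1$ and $s=k$, and gives

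$$\hat h\le\frac{k}{n+1}\sum_{j=0}^n\log\frac{3\Delta}{r_j}-\log(n+1).$$

The logarithm of the spread is $\max_j\log(\Delta/r_j)$. Here the maximum is replaced by an average, and $\log(n+1)$ is subtracted.

We next show that Theorem 2 is sharp for black-box algorithms. Fix an integer $d\ge1$ and a number $\lambda>1$.

*Definition 3:* An *input* is a finite dissimilarity space whose distinct points are a query $X$, a sample $X_1,\dots,X_n$, and the elements of an auxiliary set $W$. The set $W$ contains a designated basis of $d$ points at level $(1,1/\lambda)$ for the whole input. An algorithm is given all dissimilarities free of charge, except the $n$ values $\rho(X,X_i)$, which it may request at unit cost. A randomized algorithm is *$\epsilon$-reliable* on a class of inputs if, on each of them, it outputs a nearest neighbor with probability at least $1-\epsilon$.

Algorithm 1 is $0$-reliable on all inputs, and its cost in this model is $T_n$.

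*Theorem 4:* There is a bounded metric space $D\supset H=[0,1]^d$, with a basis of $d$ points at level $(1,1/\lambda)$ for all of $D$, in which Lebesgue measure $\nu$ on $H$ is $(1,d)$-doubling at every point of $H$ and the following hold. Let $W\subset D$ be any fixed finite set containing the basis, and let $0\le\epsilon<1$. Write $C_n$ for the cost of an algorithm when the query and the sample are i.i.d. with density $f$ on $H$. The algorithm may depend on $f$ and $n$.

a) Let $\lambda\ge2$, $h\ge4d$, and $n\ge1$. There is an $f$ with $\int f\log f\,d\nu\le h$ such that every algorithm that is $\epsilon$-reliable on metric inputs has

$$E(C_n)\ge\frac{1-\epsilon}{16}\min\{n,\ (\lambda/4)^dh\}-1.$$

b) Let $\lambda\ge2$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(t)=o(t\log t)$ as $t\to\infty$. There is an $f$ satisfying Condition 2 and $\int\varphi(f)\,d\nu<\infty$ such that every algorithm that is $\epsilon$-reliable on metric inputs has $\limsup_nE(C_n)=\infty$.

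c) For $f=1$, Conditions 1 and 2 hold with exponent $d$, and every algorithm that is $\epsilon$-reliable on all inputs has $\liminf_nE(C_n)\ge(1-\epsilon)\lambda^d-1$.

The proof is in Appendix C.

## IV. Conclusion

Finite relative entropy with respect to a doubling measure is enough for exact nearest-neighbor search with a bounded expected number of dissimilarity calculations. In the space of Theorem 4, for $\lambda\ge2$ and $h\ge4d$, the optimal cost over all densities of relative entropy at most $h$ is $\min\{n,\lambda^dh\}$, up to a factor $2^{O(d)}$ and an additive constant. Among algorithms that are correct in every dissimilarity space, the asymptotic bound $k+\lambda^d$ cannot in general be lowered by more than $k+1$. The role of $\int f\log f$ parallels its role in bucket sorting, where it decides whether the expected time is linear when an $n\log n$ method is used within the buckets [15].

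As in [1], we count only dissimilarity calculations, and the query is distributed like the sample. The side computations take $O(kn+n\log n)$ operations as written. The lower bounds concern black-box algorithms and the worst distribution in a class. They do not assert that every distribution of infinite entropy is hard, or that additional structure in a particular space cannot help. The best constant in Theorem 2a) remains to be determined.

## Appendix A

*Proof of Lemma 1:* Only indices with $r_i>0$ are considered. Let $V_i=Q(x_i,cr_i)$. Doubling gives $\nu(V_i)\le K(3c)^s\nu(S_i)$. Since the $S_i$ are disjoint,

$$\sum_i\nu(V_i)\le K(3c)^s\le A. \tag{6}$$

Write $j\preceq i$ if $r_j\le r_i$ and $V_j\cap V_i\ne\emptyset$, allowing $j=i$. In that case $|x_i-x_j|\le2cr_i$, so $S_j\subset Q(x_i,7cr_i/3)$. Disjointness and doubling now give

$$\sum_{j\preceq i}\nu(V_j)\le K(3c)^s\,\nu(Q(x_i,7cr_i/3))\le A\,\nu(V_i). \tag{7}$$

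For $m\ge1$, expand $L^m$ as a sum over $m$-tuples of indices. Every tuple is a permutation of one with nonincreasing radii. If the cubes of such an ordered tuple $(i_1,\dots,i_m)$ have a common point, then $i_m\preceq\dots\preceq i_1$. Hence

$$\int L^m\,d\nu\le m!\sum_{i_1}\ \sum_{i_2\preceq i_1}\cdots\sum_{i_m\preceq i_{m-1}}\nu(V_{i_m})\le m!\,A^m,$$

where (7) is applied $m-1$ times and (6) once. Summing the exponential series gives $\int e^{L/(2A)}d\nu\le\sum_{m\ge0}2^{-m}=2$. □

## Appendix B

*Proof of Lemma 2:* We use the Lebesgue–Besicovitch differentiation theorem [16, Ch. 10]: if $\sigma$ is a finite Borel measure on $\mathbb R^k$ and $\psi\in L^1(\sigma)$, then for $\sigma$-almost every $y$, the $\sigma$-average of $|\psi-\psi(y)|$ over $Q(y,t)$ tends to zero as $t\to0$.

We first show that for every Borel set $M$,

$$E\,L_M(y)\to0\qquad\text{for $\mu$-almost every }y\notin M. \tag{8}$$

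Take $y\notin M$ with $0<f(y)<\infty$ at which the differentiation theorem holds both for $(\nu,f)$ and for $(\mu,I_M)$. This excludes only a $\mu$-null set. Put $K'=K(6\lambda)^s$ and $m(t)=\mu(Q(y,t))$. Given $\zeta>0$, choose $t_0>0$ so that for $0<t\le t_0$,

$$\int_{Q(y,2t)}|f-f(y)|\,d\nu\le\frac{f(y)}{2K'}\,\nu(Q(y,2t)),\qquad\mu(M\cap Q(y,t))\le\zeta m(t). \tag{9}$$

For $x\ne y$, let $Q_x=Q(x,|x-y|/(2\lambda))$. A point located at $x$ contributes to $L_M(y)$ only if none of the other points lies in $Q_x$. Therefore

$$E\,L_M(y)\le n\int_M(1-\mu(Q_x))^{n-1}\,d\mu(x). \tag{10}$$

By (4), the contribution of $\{x:|x-y|>t_0\}$ to (10) tends to zero.

Suppose that $t=|x-y|\le t_0$ and that $\nu$ is doubling at $x$. From $Q_x\subset Q(y,2t)\subset Q(x,3t)$ we get $\nu(Q_x)\ge\nu(Q(y,2t))/K'$. The first inequality in (9) gives both

$$\mu(Q_x)\ge\frac{f(y)}{2K'}\nu(Q(y,2t))\quad\text{and}\quad m(t)\le2f(y)\,\nu(Q(y,2t)).$$

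Thus $\mu(Q_x)\ge m(t)/(4K')$. The integrand in (10) is then at most $e^{-a\,m(|x-y|)}$, where $a=(n-1)/(4K')$.

For $v>0$, the set $Z_v=\{x:|x-y|\le t_0,\ m(|x-y|)\le v\}$ is the union of the nested cubes $Q(y,t)$ with $t\le t_0$ and $m(t)\le v$. By (9), $\mu(M\cap Z_v)\le\zeta v$. The remaining contribution to (10) is therefore at most

$$n\int_0^\infty ae^{-av}\mu(M\cap Z_v)\,dv\le\frac{n\zeta}{a}\le8K'\zeta.$$

Since $\zeta$ is arbitrary, (8) follows.

Next we truncate. Let $A=K^2(7\lambda)^s$, $u=L/(2A)$, and $t\ge2$. Consider a point where $u>t$. If $f\le e^{u/2}$ there, then $uf\le ue^{-u/2}e^u\le te^{-t/2}e^u$. Otherwise $f>e^{t/2}$ and $uf\le2f\log f$. By Lemma 1, almost surely,

$$\int_{\{L>2At\}}L\,d\mu\le\tau(t):=4A\Big(te^{-t/2}+\int_{\{f>e^{t/2}\}}f\log f\,d\nu\Big).$$

The function $\tau$ does not depend on $n$, and $\tau(t)\to0$ as $t\to\infty$ because $h<\infty$. Since $L_M\le L$,

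$$E\int L_M\,d\mu\le\tau(t)+2At\,\mu(M)+\int_{\mathbb R^k\setminus M}\min\{E\,L_M(y),\,2At\}\,d\mu(y).$$

The last integral tends to zero by (8) and bounded convergence. Choose $t$ with $\tau(t)\le\epsilon/2$, and take $\delta=\epsilon/(4At)$. □

## Appendix C

*Proof of Theorem 4:* Let $z_j=-\lambda e_j$, where $e_1,\dots,e_d$ are the unit vectors of $\mathbb R^d$, and let $D=H\cup\{z_1,\dots,z_d\}$. Define

$$\rho(x,y)=\min\{\lambda|x-y|,\ \max(|x|,|y|)\},\qquad x,y\in H,$$

and put $\rho(x,y)=|x-y|$ for all other pairs. Points of $H$ have nonnegative coordinates, so $|x-y|\le\max(|x|,|y|)$ there. Hence $|x-y|\le\rho(x,y)\le\lambda|x-y|$ throughout $D$.

We check that $\rho$ is a metric. Each of the two expressions in the minimum satisfies the triangle inequality. The mixed case follows from

$$\max(|x|,|w|)\le\lambda|x-y|+\max(|y|,|w|).$$

So $\rho$ is a metric on $H$. For $x,y\in H$, we have $\rho(x,z_j)=\lambda+x^{(j)}$, where $x^{(j)}$ is the $j$th coordinate, and

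$$|\rho(x,z_j)-\rho(y,z_j)|\le|x-y|\le\rho(x,y)\le1\le\rho(x,z_j)+\rho(y,z_j).$$

In the remaining triangles, all three sides are given by the norm.

For all $x,y\in D$ we have $\max_j|\rho(x,z_j)-\rho(y,z_j)|=|x-y|$. This is clear on $H$, and if $y=z_j$, the maximum is attained at $j$. The $z_j$ thus form a basis at level $(1,1/\lambda)$. On $H$, the identification of Section II is a translation, which we suppress. By convexity, $\nu$ is $(1,d)$-doubling on $H$. Also, $B(x,r)=H\cap Q(x,r/\lambda)$ for $r<|x|$, so every density on $H$ satisfies Condition 2 with exponent $d$.

The lower bounds rest on an adversary argument, a randomized form of the optimality argument in [9]. Given an input and a class of inputs, call an index $i$ *critical* if lowering the single value $\rho(X,X_i)$ can produce an input of the class in which $X_i$ is the unique nearest neighbor. With the same random choices, an algorithm behaves identically on the two inputs until it requests that value. On the original input, an $\epsilon$-reliable algorithm therefore satisfies

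$$\Pr\{i\text{ is requested}\}+\Pr\{i\text{ is output}\}\ge1-\epsilon.$$

Our random points are almost surely distinct and outside $W$, so they form an input. Let $N$ be its number of critical indices. Summing over these indices and taking expectations gives

$$E(C_n)\ge(1-\epsilon)E(N)-1. \tag{11}$$

For a) and b), let $\lambda\ge2$ and $O(x)=\{y\in H:|x-y|<|x|/\lambda\}$. Suppose that $X=x$ and that $O(x)$ contains no sample point. We claim that every sample point $y$ with positive coordinates and $|y|<|x|$ is critical for the class of metric inputs.

Every sample point is at dissimilarity at least $|x|$ from $x$, and $\rho(x,y)=|x|$. Any decrease of $\rho(x,y)$ thus makes $y$ the unique nearest neighbor. Since $|x-y|<|x|$, a small decrease preserves the basis property. Since the input is finite, a small decrease also preserves the triangle inequality, provided that

$$|\rho(x,w)-\rho(y,w)|<|x|\qquad\text{for all }w\ne x,y.$$

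There are three cases.

- If $w$ is a basis point, the difference is at most $|x-y|<|x|$.
- If $w\in H$ and $|w|\le|x|$, both dissimilarities lie in $(0,|x|]$.
- If $w\in H$ and $|w|>|x|$, both lie in $(|w|-|x|,\,|w|]$. Here we use $\rho(y,w)\ge|w|-|y|$ and $\lambda|x-w|>|w|-|x|$.

This proves the claim.

Put $u(x)=-d\log|x|$. Under $\nu$, this variable has the standard exponential distribution. For a probability density $g$ on $[0,\infty)$, let

$$f(x)=g(u(x))\,e^{u(x)}.$$

Then $f$ is a density on $H$, the variable $u(X)$ has density $g$, and

$$\int f\log f\,d\nu=\int_0^\infty(u+\log g(u))\,g(u)\,du. \tag{12}$$

Write $G(u)=\int_u^\infty g(v)\,dv$ and $g^*(u)=\sup_{|v-u|<d}g(v)$. Points $y\in O(x)$ satisfy $|x|/2<|y|<3|x|/2$. Hence $|u(y)-u(x)|<d$ and $f(y)\le(2/|x|)^dg^*(u(x))$. The volume of $O(x)$ is at most $(2|x|/\lambda)^d$, so

$$\mu(O(x))\le(4/\lambda)^dg^*(u(x)).$$

A sample point $y$ with $u(y)\ge u(x)+d$ has $|y|<|x|/2$ and lies outside $O(x)$. By the claim, it is almost surely critical if the other $n-1$ points also avoid $O(x)$. The union bound gives

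$$E(N)\ge n\int_0^\infty g(u)\,G(u+d)\,\big(1-n(4/\lambda)^dg^*(u)\big)_+\,du. \tag{13}$$

*Part a):* Put $\ell=h/2$ and $\theta=\min\{1/2,\ \ell(\lambda/4)^d/(2n)\}$. Let $g$ equal $\theta/\ell$ on $[0,\ell]$, equal $1-\theta$ on $[\ell+d,\ell+d+1]$, and vanish elsewhere. Since $g\le1$, (12) is at most $\ell+d+1\le h$.

For $u\in[0,\ell]$, we have $G(u+d)\ge1/2$ and $n(4/\lambda)^dg^*(u)\le1/2$. By (13),

$$E(N)\ge\frac{n\theta}4\ge\frac1{16}\min\{n,\ (\lambda/4)^dh\}.$$

Now apply (11).

*Part b):* Choose $u_1\ge4d$ and $u_{m+1}\ge4u_m$ so large that $\sum_mm/u_m\le1$ and

$$\varphi(t)\le2^{-m}t\log t\qquad\text{for }t\ge e^{u_m}/u_m^2.$$

Let $g$ equal $g_m=m/u_m^2$ on $[u_m,2u_m]$, and spread the remaining mass uniformly on $[0,1]$.

The set where $u(x)\in[u_m,2u_m]$ has probability $m/u_m$, and on it $e^{u_m}/u_m^2\le f\le e^{2u_m}$. It therefore contributes at most $2m2^{-m}$ to $\int\varphi(f)\,d\nu$. Outside these sets $f\le e$, so the integral is finite.

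Let $n_m=\lfloor(\lambda/4)^d/(2g_m)\rfloor$. Since $g_m\to0$, we have $n_m\to\infty$ and $n_mg_m\to(\lambda/4)^d/2$. For $u\in[u_m,5u_m/4]$, we have $g^*(u)=g_m$ and $G(u+d)\ge g_mu_m/2$. At sample size $n_m$, (13) gives

$$E(N)\ge n_m\,g_m\cdot\frac{u_m}4\cdot\frac{g_mu_m}2\cdot\frac12=\frac{m}{16}\,n_mg_m\to\infty.$$

Again (11) applies.

*Part c):* Here $\lambda>1$ is arbitrary and $\mu=\nu$, so Condition 1 holds with $h=0$. For the class of all inputs, every $i$ with $|X-X_i|<R_n$ is critical, because $\rho(X,X_i)$ can be lowered to $|X-X_i|$.

Condition on $X=x$ in the interior of $H$. Choose $t>0$ with $\lambda t\le|x|$ and $Q(x,\lambda t)\subset H$. If $t_{n-1}\le t$, then $R_{n-1}=\lambda t_{n-1}$. If, in addition, $0<|x-X_n|<\lambda t_{n-1}$, then $|x-X_n|$ is less than both $R_{n-1}$ and $\rho(x,X_n)$, so the index $n$ is critical. Consequently,

$$E(N\mid X=x)\ge\lambda^d\,nE\big(\nu(Q(x,t_{n-1}))\,I_{\{t_{n-1}\le t\}}\mid X=x\big).$$

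The variable $\nu(Q(x,t_{n-1}))$ is the minimum of $n-1$ independent uniform variables on $[0,1]$, so its mean is $1/n$. The probability that $t_{n-1}>t$ decreases exponentially in $n$. The right side thus tends to $\lambda^d$. Fatou's lemma gives $\liminf_nE(N)\ge\lambda^d$, and (11) completes the proof. □
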